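# Cooperative Stabilization of Uncertain Plants with Power-Law Growth under an Exact Information Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that cooperate can estimate a signal that none of them can estimate alone. This paper proves that feedback has the same property and determines its extent for a basic class of systems. We consider scalar discrete-time plants with Gaussian noise that share an unknown parameter vector. Their regressors grow like powers of the output, with lists of exponents that are proportional from plant to plant. The controllers communicate once per step over a fixed strongly connected digraph. We introduce an information condition that involves only the graph and the exponents. It is necessary and sufficient for all networks with that graph and those exponents to be stabilizable. For identical pure-power plants it is necessary and sufficient for the given network, and for one node it is the classical polynomial criterion. It can hold when no plant is stabilizable alone. For identical pure-power plants this gain requires that well-regulated plants be deliberately excited, and the certainty equivalence law fails. For fully actuated plants in $\mathbb R^d$ with unknown polynomial dynamics of degree $b\ge2$ and a standard Gaussian prior, the number of plants needed is of order $d^b$ if $b\le 3$, and no number suffices if $b\ge4$.

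**Key words.** distributed adaptive control, information condition, capability of feedback, distributed least squares, stochastic stability

**AMS subject classifications.** 93C40, 93E15, 93E35, 68W15

## 1. Introduction

A main attraction of distributed adaptive filters is their cooperative property. Xie and Guo [17] proved that a network of consensus normalized least mean squares filters tracks an unknown parameter under a joint information condition, even if every sensor lacks information. They avoided independence and stationarity assumptions so that the theory could be used in feedback loops, and they listed the combination of distributed filtering with distributed control as a problem for further study. The basic question in that direction is whether the cooperative property survives when the loop is closed. *Can a network stabilize plants that no controller can stabilize alone, and if so, exactly when?*

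Later work on estimation, for example on distributed least squares (LS) [18] and on compressed communication [4], takes the excitation of the regressors as a hypothesis for parameter convergence or tracking. Chen et al. [3] and Wensing and Slotine [15] studied cooperative adaptive control in continuous time, where cooperation weakens the excitation needed for the estimates to converge. Li and Shi [8] studied the limits of feedback for physically coupled nodes with unknown Lipschitz dynamics. These works do not answer the question above.

The question has content only for plants that are beyond the reach of a single controller. Guo [5] discovered such plants by showing that $y_{k+1}=\theta y_k^b+u_k+w_{k+1}$ is stabilizable if and only if $b<4$. For $m$ unknown coefficients with exponents $b_1>\dots>b_m>0$, the criterion is that

$$P(x)=x^{m+1}-b_1x^m+(b_1-b_2)x^{m-1}+\dots+(b_{m-1}-b_m)x+b_m \tag{1.1}$$

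be positive for $x>1$. L.-L. Xie and Guo [16] introduced this polynomial and proved an impossibility theorem. The criterion was established for bounded noise by Li, Xie, and Guo [10] and for Gaussian noise by Li and Lam [9], who used LS-based feedback. Recent work treats irregular growth [14], an unknown exponent [12], and an unknown input gain [13]. All of these results concern one plant.

In this paper we find the corresponding criterion for an arbitrary strongly connected network of scalar plants with Gaussian noise. Plant $i$ may have its own exponents $\kappa_ib_1,\dots,\kappa_ib_m$. Under our information condition, distributed LS with finitely many coordinated probing episodes regulates every plant optimally in the limit. When the condition fails, no causal distributed law stabilizes identical pure-power plants, and in general some network with the given exponents cannot be stabilized. The boundary case is included. For example, the plant

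$$y_{k+1}=\theta_1|y_k|^3+\theta_2y_k^2+\theta_3|y_k|+u_k+w_{k+1}$$

cannot be stabilized, but every strongly connected network of two or more copies can. We also show that the copies must excite themselves on one another's behalf, and we find the order of the number of copies needed for polynomial plants with vector states.

Section 2 gives the model and the algorithm, and section 3 the definitions and conditions. The results are stated in section 4 and proved in section 5. Section 6 contains examples, and section 7 concludes.

## 2. Problem formulation

Consider the plants

$$y_{k+1}^i=\theta^T\varphi_k^i+u_k^i+w_{k+1}^i,\qquad \varphi_k^i=f^i(y_k^i),\qquad i\in\mathcal V=\{1,\dots,n\},\quad k\ge0. \tag{2.1}$$

The output $y_k^i$, input $u_k^i$, and noise $w_k^i$ are scalars. The functions $f^i:\mathbb R\to\mathbb R^m$ are known, $\theta\in\mathbb R^m$ is unknown, and $y_0=(y_0^i)$ is deterministic.

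The controllers are the nodes of a strongly connected digraph $\mathcal G$. In each step a node measures its output, receives one message from each in-neighbor, and chooses its input. Put

$$\tau_{il}=\max\{1,\operatorname{dist}(l\to i)\},\qquad D=\max_{i,l}\tau_{il},\qquad R=D+m-1 .$$

Note that

$$\tau_{il'}\le\tau_{il}+\tau_{ll'}. \tag{2.2}$$

The *sample* $(l,s)$ is the triple $(y_s^l,u_s^l,y_{s+1}^l)$, and its *response* is $z_s^l=y_{s+1}^l-u_s^l$. Whatever the messages contain, the samples that can have reached node $i$ by time $k$ are those in

$$\mathcal K_k^i=\{(l,s):\ 0\le s\le k-\tau_{il}\}.$$

Let $\mathcal A=(a_{il})$ be a row-stochastic matrix with $a_{il}>0$ exactly when $l=i$ or $l$ is an in-neighbor of $i$. We use the distributed LS algorithm of [18] in information form, with $J_0^i=I$ and $\zeta_0^i=0$:

$$J_{k+1}^i=\sum_l a_{il}\big[J_k^l+\varphi_k^l(\varphi_k^l)^T\big],\qquad \zeta_{k+1}^i=\sum_l a_{il}\big[\zeta_k^l+\varphi_k^lz_k^l\big],\qquad \widehat\theta_k^i=(J_k^i)^{-1}\zeta_k^i. \tag{2.3}$$

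The input is

$$u_k^i=-(\widehat\theta_k^i)^T\varphi_k^i+r_{k+1}^i . \tag{2.4}$$

The reference $r$ is built from a fixed array $(\pi_p^i)_{i\in\mathcal V,\,1\le p\le N}$, specified in Definition 3.3. Let

$$Y_k=\max\{k,\ |y_s^l|:\ l\in\mathcal V,\ s\le k\}.$$

There is an *alarm* at time $s\ge2$ if $|y_s^l|>\log s$ or $\lambda_{\min}(J_s^l)<\sqrt s$ for some $l$. Each alarm time $s$ that is not covered by an earlier episode starts an *episode*. This episode covers the times $s,\dots,s+D+N$ and sets

$$r_{s+D+p}^i=Y_s^{\pi_p^i/\kappa_i},\qquad i\in\mathcal V,\quad p=1,\dots,N, \tag{2.5}$$

where $\kappa_i$ is the growth factor of plant $i$ in Condition 3.2. All other references are zero. Both $Y_s$ and the alarm indicator are maxima over the nodes. Max-consensus, which is also used in [8], therefore delivers them to every node by time $s+D$.

## 3. Definitions and conditions

### 3.1. Some definitions

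Fix $b_1>\dots>b_m>0$ and $\kappa_1,\dots,\kappa_n>0$. Put $b_{m+1}=0$, $\delta_j=b_j-b_{j+1}$, and $B=b_1\max_i\kappa_i$. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp a'$ if $c\le a/a'\le C$, and $\mathbf 1$ for the vector of ones.

Let $\xi$ be a random seed, known to all nodes and independent of the parameter and the noise. Let $\mathcal H_k^i$ be the $\sigma$-algebra generated by $\xi$ and the samples in $\mathcal K_k^i$, and let $\mathcal F_k=\sigma\{\theta,\xi,w_s^l:\ l\in\mathcal V,\ s\le k\}$. A *prior* is a law $\theta\sim N(\bar\theta,P_0)$ with $P_0>0$ and $\theta$ independent of the noise.

**Definition 3.1.** A control law is *admissible* if each $u_k^i$ is $\mathcal H_k^i$-measurable. The network is *stabilizable* if, for every prior and every $y_0$, some admissible law gives

$$\sup_{k\ge1}\frac1k\sum_{s=1}^k\sum_i|y_s^i|^2<\infty\quad\text{a.s.}$$

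The network *runs away* if $\liminf_k x^{-k}\log\max_i|y_k^i|>0$ for some $x>1$. The same term is used for a single plant.

**Definition 3.2.** For $x\ge1$ and $v\in(0,\infty)^n$, let $c_j^i(x,v)$ be the $j$th largest, counted with multiplicity, of the numbers

$$x^{-q}v_l,\qquad l\in\mathcal V,\quad \tau_{il}\le q\le R .$$

The *amplification* at node $i$ is

$$g_i(x,v)=\kappa_i\sum_{j=1}^m\delta_j\Big(1-\frac{c_j^i(x,v)}{v_i}\Big)^+ . \tag{3.1}$$

Every $l$ contributes at least $m$ numbers to the list, so

$$c_m^i(x,v)\ge x^{-R}\max_l v_l . \tag{3.2}$$

In particular, $c_1^i,\dots,c_m^i$ do not change if all integers $q\ge\tau_{il}$ are allowed.

**Definition 3.3.** Let $N>R$. For an array $(\pi_p^i)$ and $p>R$, let $\gamma_{p,j}^i$ be the $j$th largest of the numbers $\pi_{p-q}^l$ with $l\in\mathcal V$ and $\tau_{il}\le q\le R$. The array is a *profile* if, for every $i$:

- (P1) $\pi_{p+1}^i>\kappa_ib_1\pi_p^i$ for $1\le p\le R$;
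- (P2) $\pi_{p+1}^i>\kappa_i\sum_j\delta_j(\pi_p^i-\gamma_{p,j}^i)^+$ for $R<p<N$;
- (P3) $\pi_N^i<\gamma_{N,m}^i$;
- (P4) all entries of the array are distinct and exceed both $1/b_m$ and $(B+1)^{D+1}\max_l\kappa_l$.

### 3.2. Conditions

**Condition 3.1 (network topology).** The digraph $\mathcal G$ is strongly connected.

**Condition 3.2 (noise and growth).** The $w_k^i$ are independent $N(0,1)$ variables. Each $f^i$ is Borel and locally bounded, and its components satisfy $|f_j^i(y)|\asymp|y|^{\kappa_ib_j}$ for all large $|y|$.

**Condition 3.3 (information condition).** For every $x>1$ there is $v\in(0,\infty)^n$ such that

$$g_i(x,v)<x\qquad\text{for all } i\in\mathcal V .$$

*Remark 3.1.* The condition has the following meaning. Call $\kappa_l\log|y_k^l|$ the level of plant $l$, and suppose it is proportional to $x^kv_l$. The highest levels from which node $i$ has received samples are then proportional to $x^kc_j^i$. The uncertainty left by these samples forces the next level of plant $i$ to be at least $g_i$ times the present one. Condition 3.3 says that at every speed $x$ there is a formation $v$ in which all plants can slow down. Unlike the condition in [17], it makes no assumption about the closed-loop signals.

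The next condition is used only for impossibility results. Write $\psi(h)=(h^{b_1},\dots,h^{b_m})^T$.

**Condition 3.4.** We have $f^i(y)=\psi(h_i(y))$ with $h_i\ge0$, and one of the following holds.

- (a) *Identical pure powers:* $\kappa_i=1$ and $h_i(y)=|y|$ for all $i$.
- (b) *Modulated powers:* there are $C,\nu>0$ such that $\mathbb P\{|\log h_i(a+w)-t|\le\varepsilon\}\le C\varepsilon^\nu$ for all $i$, all $a,t\in\mathbb R$, and all $\varepsilon>0$, where $w\sim N(0,1)$.

*Remark 3.2.* For any $\kappa_i$, the choice $\log h_i(y)=\lfloor\kappa_i\log(1+|y|)\rfloor+y-\lfloor y\rfloor$ has the growth required by Condition 3.2. It also satisfies (b), because $\log h_i(y)\equiv y \pmod 1$ and the density of $a+w$ modulo 1 is at most 2.

## 4. The main results

### 4.1. Stability and performance results

**Theorem 4.1.** *Let Conditions 3.1–3.3 hold. Then there is a profile, depending only on the graph and the exponents. With this profile, for every $\theta$ and $y_0$, the law (2.3)–(2.5) almost surely has finitely many episodes and satisfies*

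$$y_k^i-w_k^i\to0,\qquad \|\widehat\theta_k^i-\theta\|^2=O\Big(\frac{\log k}{k}\Big),\qquad i\in\mathcal V .$$

*Remark 4.1.* It follows that $k^{-1}\sum_{s\le k}|y_s^i|^2\to1$, which is the best value even when $\theta$ is known. The controller uses no prior and no bound on $\theta$.

### 4.2. Necessity of the information condition

**Theorem 4.2.** *Let Conditions 3.1, 3.2, and 3.4 hold, and let Condition 3.3 fail. Then for every prior, every $y_0$, and every admissible law, the network runs away with positive probability.*

Together with Remark 3.2, the two theorems give the exact criterion.

**Corollary 4.3.** *Let Condition 3.1 hold. All networks satisfying Condition 3.2 with the given graph and exponents are stabilizable if and only if Condition 3.3 holds. Such a network that also satisfies Condition 3.4 is stabilizable if and only if Condition 3.3 holds.*

The condition is explicit in several cases.

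**Corollary 4.4.** *Let Condition 3.1 hold.*

1. *If some node $i$ satisfies the single-plant criterion $x>\kappa_i\sum_j\delta_j(1-x^{-j})$ for all $x>1$, then Condition 3.3 holds, however large the other $\kappa_l$ are.*
2. *If $\kappa_ib_1\ge4$ for all $i$, then Condition 3.3 fails.*
3. *Suppose that all $\kappa_i=1$ and that $n(q)=\#\{l:\tau_{il}\le q\}$ does not depend on $i$. Let $q_j=\min\{q:\ n(1)+\dots+n(q)\ge j\}$. Then Condition 3.3 is equivalent to*

$$x-b_1+\sum_{j=1}^m(b_j-b_{j+1})\,x^{-q_j}>0\qquad\text{for all }x>1. \tag{4.1}$$

*Remark 4.2.* For one node, $q_j=j$ and (4.1) reads $P(x)>0$. For a complete graph, $q_j=\lceil j/n\rceil$. For a sufficiently long undirected ring, $q_j=\lceil\sqrt{j+1}\,\rceil-1$. If $n(1)\ge m$, then (4.1) reduces to $b_1<4$, so the network recovers the whole range available with a single unknown parameter.

### 4.3. Necessity of probing

The next result shows that the gain does not come from sharing the data of normal operation.

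**Theorem 4.5.** *Let Conditions 3.1, 3.2, and 3.4(a) hold. Let $n\ge2$, and let $P(x)\le0$ for some $x>1$.*

1. *For each prior there is $K$ with the following property. If $|y_0^1|\ge K$, then under every admissible law, with probability at least $3/4$, either plant 1 runs away or*
$$\log|y_k^l|>\tfrac12x^{k-m}\log|y_0^1|\qquad\text{for some } l\ne1 \text{ and } k\ge0 .$$
2. *Consider the certainty equivalence law $u_k^i=-\mathbb E[\theta|\mathcal H_k^i]^T\varphi_k^i$. Let $P_0=\epsilon I$ with $\epsilon$ small enough, and let $y_0^l=0$ for $l\neq1$. If $|y_0^1|$ is large enough, then plant 1 runs away with probability at least $1/2$.*

*Remark 4.3.* This holds on every strongly connected graph, including those on which the network is stabilizable. On the event constructed for part 2, the quiet plants satisfy the one-step excitation bound (5.1) at all times. Thus persistent excitation of the kind that suffices for filtering does not prevent the runaway.

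### 4.4. Plants with vector states

Now let $y_k^i,u_k^i\in\mathbb R^d$ and

$$y_{k+1}^i=\Theta^Tf(y_k^i)+u_k^i+w_{k+1}^i, \tag{4.2}$$

where the $w_k^i$ are independent $N(0,I_d)$ vectors and $f$ lists all monomials of degrees $1,\dots,b$, with $b\ge2$. There are $m=\binom{d+b}{b}-1$ monomials, of which $m_b=\binom{d+b-1}{b}$ have degree $b$. The entries of $\Theta$ are independent $N(0,1)$ variables, independent of the noise.

**Theorem 4.6.** *Consider (4.2) under Condition 3.1, with any $y_0$.*

1. *If $b\ge4$, or if $n\le(\sqrt b-1)^2m_b$, then under every admissible law the network runs away with positive probability.*
2. *If $b\le3$ and every node has at least $m-1$ in-neighbors other than itself, then some admissible law gives $y_k^i-w_k^i\to0$ a.s. for all $i$.*

Hence, for $b=2,3$, the least number of plants that can be stabilized together is of order $d^b$.

## 5. Proofs of the main results

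### 5.1. Proof of Theorem 4.1

We need three lemmas.

**Lemma 5.1.** *Under Conditions 3.1 and 3.3 there is a profile.*

*Proof.* See Appendix A. ∎

**Lemma 5.2.** *Fix $\gamma_1>\dots>\gamma_m>0$. Let the $m\times m$ matrix $V$ satisfy $|V_{lj}|\asymp Y^{b_j\gamma_l}$, and let $J\ge cV^TV$. Then for all large $Y$,*

$$(J^{-1})_{jj}\le C\,Y^{-2\sum_{l\ge j}\delta_l\gamma_l},\qquad j=1,\dots,m .$$

*Proof.* By the strict rearrangement inequality, the diagonal term dominates the expansion of $\det V$. Hence $|\det V|\asymp Y^{\sum_lb_l\gamma_l}$. Also by rearrangement, a minor that omits column $j$ and any one row is $O(Y^{a})$, where $a=\sum_{l<j}b_l\gamma_l+\sum_{l>j}b_l\gamma_{l-1}$. We have $a-\sum_lb_l\gamma_l=-\sum_{l\ge j}\delta_l\gamma_l$. Cramer's rule now bounds row $j$ of $V^{-1}$, and the claim follows from $J^{-1}\le CV^{-1}V^{-T}$. ∎

Define

$$X_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad M_k^i=\sum_{s=1}^k\big(X_s^i-\mathbb E[X_s^i|\mathcal F_{s-1}]\big).$$

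There is $c_0>0$ such that, under any admissible law,

$$\mathbb E[X_k^i|\mathcal F_{k-1}]\ge c_0I\qquad\text{on }\{|y_k^i-w_k^i|\le1\}. \tag{5.1}$$

Indeed, the left side is a continuous function of the $\mathcal F_{k-1}$-measurable variable $y_k^i-w_k^i$. This function is positive definite, because for $\eta\ne0$ we have $\eta^Tf^i(y)\ne0$ for all large $|y|$.

**Lemma 5.3.** *Fix $\theta$ and let $\widetilde\theta_k^i=\widehat\theta_k^i-\theta$. Almost surely, $\max_{s\le k}\|M_s^i\|=o(k)$ and, for all large $k$,*

$$|w_k^i|\le2\sqrt{\log k},\qquad (\widetilde\theta_k^i)^TJ_k^i\widetilde\theta_k^i\le C\log Y_k . \tag{5.2}$$

*Proof.* The first two claims follow from the martingale law of large numbers and the Borel–Cantelli lemma. By (2.3),

$$J_k^i=I+\sum_{(l,s)\in\mathcal K_k^i}(\mathcal A^{k-s})_{il}\,\varphi_s^l(\varphi_s^l)^T,\qquad J_k^i\widetilde\theta_k^i=-\theta+\sum_{(l,s)\in\mathcal K_k^i}(\mathcal A^{k-s})_{il}\,\varphi_s^lw_{s+1}^l . \tag{5.3}$$

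We use [1, Theorem 1]. Suppose the vectors $\chi_t$ are predictable and the scalars $\eta_t$ are adapted and conditionally $N(0,1)$. Let $S=\sum_t\chi_t\eta_t$ and $V=I+\sum_t\chi_t\chi_t^T$. Then $S^TV^{-1}S\le\log\det V+2\log(1/\varepsilon)$ with probability at least $1-\varepsilon$.

For each fixed $(i,k)$, apply this with $\varepsilon=k^{-2}$ to the vectors $(\mathcal A^{k-s})_{il}\varphi_s^l$, ordered by time and then by node. The weights are at most 1, so $V\le J_k^i$. Also $J_k^i\ge I$ and $\log\det J_k^i\le C\log Y_k$. The Borel–Cantelli lemma gives the last claim. ∎

We now prove the theorem. There is $\alpha>0$ such that all weights in (5.3) are at least $\alpha$. Indeed, they are positive, and for $q\ge D$ each entry of $\mathcal A^q$ is a convex combination of entries of the positive matrix $\mathcal A^D$.

Fix an outcome for which Lemma 5.3 holds, and put $e_k^i=(\widetilde\theta_k^i)^T\varphi_k^i$. Then $y_{k+1}^i=r_{k+1}^i-e_k^i+w_{k+1}^i$. For large $k$,

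$$|e_k^i|\le C\,(\log Y_k)^{1/2}\,(1+|y_k^i|)^{\kappa_ib_1}\,\lambda_{\min}(J_k^i)^{-1/2}. \tag{5.4}$$

Suppose an episode starts at time $s$, and write $Y=Y_s\ge s$. We show that it is the last episode if $s$ is large enough. The constants below do not depend on $s$.

*Step 1: the plants follow the references.* The references vanish at times $s+1,\dots,s+D$. So (5.4) gives $Y_{k+1}\le Y_k^{B+1}$ for $s\le k<s+D$, and then $|e_{s+D}^i|\le Y^{(B+1)^{D+1}}$. We claim that, as $s\to\infty$,

$$y_{s+D+p}^i=(1+o(1))\,Y^{\pi_p^i/\kappa_i},\qquad i\in\mathcal V,\quad 1\le p\le N. \tag{5.5}$$

The noise during the episode is $O(\sqrt{\log Y})$, so (P4) gives the case $p=1$. Suppose that (5.5) holds up to $p$, and let $k=s+D+p$. Then $\log Y_k\le C\log Y$.

If $p\le R$, then $|e_k^i|\le C(\log Y)^{1/2}Y^{b_1\pi_p^i}$ by (5.4), and (P1) gives the case $p+1$.

If $p>R$, then $\mathcal K_k^i$ contains the $m$ samples of this episode whose profile entries are $\gamma_{p,1}^i>\dots>\gamma_{p,m}^i$. Their regressors form a matrix $V$ as in Lemma 5.2, and $J_k^i\ge\alpha V^TV$. By (5.2) and the Cauchy–Schwarz inequality, the square of the $j$th component of $\widetilde\theta_k^i$ is at most $C((J_k^i)^{-1})_{jj}\log Y$. Since $b_j=\sum_{l\ge j}\delta_l$, we obtain

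$$|e_k^i|\le C(\log Y)^{1/2}\max_j\,Y^{\sum_{l\ge j}\delta_l(\pi_p^i-\gamma_{p,l}^i)}. \tag{5.6}$$

For $p<N$, every exponent in (5.6) is smaller than $\pi_{p+1}^i/\kappa_i$ by (P2). This proves (5.5).

For $p=N$, every exponent in (5.6) is negative by (P3). The same $m$ samples enter all later information matrices with weights at least $\alpha$, and $b_m\gamma_{N,m}^i>1$. With $k_1=s+D+N$, we therefore have

$$|e_{k_1}^i|\le1,\qquad \lambda_{\min}(J_k^i)\ge Y^2\quad\text{for all }k\ge k_1 . \tag{5.7}$$

*Step 2: there is no further alarm.* We show by induction on $k>k_1$ that there is no alarm at time $k$ and that $|e_k^i|\le1$ for all $i$. Assume this at all times strictly between $k_1$ and $k$.

For $k_1<t\le k$ the references vanish, so $|y_t^i-w_t^i|\le1$ and $|y_t^i|\le\log t$. By (5.1),

$$\lambda_{\min}(J_k^i)\ge\alpha\Big[c_0(k-k_1-1)-2\max_{t\le k}\|M_t^i\|\Big]. \tag{5.8}$$

If $k\ge4k_1$, this is at least $\alpha c_0k/4$. If $k<4k_1$, then $k\le8Y\le Y^2$ and (5.7) applies. Together with (5.7), this gives $\lambda_{\min}(J_k^i)\ge cZ$ in both cases, where $Z=\max\{k,Y\}$. Hence there is no alarm at time $k$. Moreover $\log Y_k\le C\log Z$, so (5.4) gives

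$$|e_k^i|\le C(\log Z)^{B+1/2}Z^{-1/2}\le1 .$$

*Step 3: conclusion.* We have shown that the number of episodes is finite, so there is no alarm at large times. At such times $|y_k^i|\le\log k$, $\lambda_{\min}(J_k^i)\ge\sqrt k$, and $Y_k=O(k)$. By (5.4), $e_k^i\to0$, and so $y_k^i-w_k^i\to0$. The argument for (5.8) then gives $\lambda_{\min}(J_k^i)\ge ck$ for large $k$. The estimation rate follows from (5.2). ∎

### 5.2. Proof of Theorem 4.2

The first lemma provides a formation in which no plant can slow down. Its perturbation argument is a standard device of nonlinear Perron–Frobenius theory [11].

**Lemma 5.4.** *Suppose that Condition 3.3 fails at $x>1$. Then there are $v\in(0,\infty)^n$ and $\lambda\ge x$ such that $g_i(x,v)=\lambda$ for all $i$. If the $\kappa_i$ are equal, then also $c_1^i(x,v)<v_i$ for all $i$.*

*Proof.* The functions $T_i(v)=Bv_i-\kappa_i\sum_j\delta_j(v_i-c_j^i(x,v))^+$ are continuous and nonnegative on $[0,\infty)^n$. For $\varepsilon>0$, apply Brouwer's theorem on the unit simplex to the normalization of $T(v)+\varepsilon\mathbf 1$. This gives a positive vector $v^\varepsilon$ and a number $\lambda_\varepsilon$ with

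$$g_i(x,v^\varepsilon)=\lambda_\varepsilon+\varepsilon/v_i^\varepsilon\qquad\text{for all } i.$$

Thus $g_i$ is largest at a node where $v_i^\varepsilon$ is smallest. Since Condition 3.3 fails at $x$, we have $g_i\ge x>0$ at that node. By (3.2), $v_i^\varepsilon>c_m^i\ge x^{-R}/n$ there. Any limit point of $v^\varepsilon$ as $\varepsilon\to0$ is therefore positive and has the first property.

Now let the $\kappa_i$ be equal, and suppose that $x^{-\tau_{il}}v_l\ge v_i$ for some pair $(i,l)$. Choose such a pair with $v_l$ maximal. Then $c_1^l<v_l$, since otherwise there would be a pair $(l,l')$ with $v_{l'}>v_l$. By (2.2), $c_j^i\ge x^{-\tau_{il}}c_j^l$, so $c_j^i/v_i\ge c_j^l/v_l$ for all $j$. Also $c_1^i/v_i\ge1>c_1^l/v_l$. Hence $g_i<g_l$, a contradiction. ∎

The next lemma uses the fact that the information pattern is partially nested, a notion due to Ho and Chu [6].

**Lemma 5.5.** *For any prior and any admissible law, the conditional law of $\theta$ given $\mathcal H_k^i$ is Gaussian with inverse covariance*

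$$Q_k^i=P_0^{-1}+\sum_{(l,s)\in\mathcal K_k^i}\varphi_s^l(\varphi_s^l)^T .$$

*The conditional law of $y_{k+1}^i$ is Gaussian with variance $(\sigma_k^i)^2=1+(\varphi_k^i)^T(Q_k^i)^{-1}\varphi_k^i$.*

*Proof.* By (2.2), $(l,s)\in\mathcal K_k^i$ implies $\mathcal K_s^l\subset\mathcal K_k^i$. By induction on $s$, both $y_s^l$ and $u_s^l$ are functions of $\xi$ and the responses indexed by $\mathcal K_s^l$. Thus $\mathcal H_k^i$ is generated by $\xi$ and the responses indexed by $\mathcal K_k^i$.

List these responses in order of time. Each regressor is a function of $\xi$ and earlier responses in the list. Each noise variable is independent of $\theta$, $\xi$, and those earlier responses. The likelihood is therefore proportional to $\prod\exp\{-(z_s^l-\theta^T\varphi_s^l)^2/2\}$, and Bayes' formula gives the first claim. The second follows because $w_{k+1}^i$ is independent of $\theta$ and $\mathcal H_k^i$ jointly. ∎

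**Lemma 5.6.** *Let $Q=P_0^{-1}+\sum_{s=1}^T\psi(h_s)\psi(h_s)^T$ with numbers $h_s\ge0$. Let $\gamma_1\ge\dots\ge\gamma_m\ge0$, and suppose that for each $j$ fewer than $j$ of the numbers $\log h_s$ exceed $\gamma_j$. Let $t\ge0$ and $0<\varepsilon\le1$ satisfy $|t-\log h_s|\ge\varepsilon$ for all $s$. Then*

$$\tfrac12\log\big[1+\psi(e^t)^TQ^{-1}\psi(e^t)\big]\ge\sum_j\delta_j(t-\gamma_j)^++(m-1)\log\varepsilon-\tfrac12\log(T+1)-C,$$

*where $C$ depends only on $P_0$ and the $b_j$.*

*Proof.* See Appendix B. ∎

The key step is to show that a plant holding a suitably weighted record must renew it, whatever the other nodes have done. Assume Conditions 3.1, 3.2, and 3.4, and fix $x>1$ and $v\in(0,\infty)^n$. Call node $i$ *trapped* if $g_i(x,v)\ge x$ and, in case (a) of Condition 3.4, also $c_1^i(x,v)<v_i$. For a constant $L>0$ put

$$\ell_k^i=\log^+h_i(y_k^i),\qquad W_k^i=\frac{\ell_k^i+L+k}{x^kv_i},\qquad W_k=\max_{l\in\mathcal V,\ s\le k}W_s^l .$$

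The shift $L+k$ will absorb all lower-order terms. This is what covers the boundary case $g_i=x$.

**Lemma 5.7.** *There are constants $L,W_*>0$, not depending on $\bar\theta$, $y_0$, or the admissible law, such that the following holds with probability at least $3/4$. For every $k$ and every trapped node $i$,*

$$W_k^i=W_k\ge W_*\quad\Longrightarrow\quad W_{k+1}^i\ge W_k .$$

*Proof.* A Gaussian variable with variance $\sigma^2$ has modulus below $\varepsilon\sigma$ with probability at most $\varepsilon$. By Lemma 5.5 and a union bound, with probability at least $7/8$,

$$|y_{k+1}^i|\ge\frac{\sigma_k^i}{16n(k+1)^2}\qquad\text{for all } i,k. \tag{5.9}$$

In case (b), let $\varepsilon_k=c(k+1)^{-3/\nu}$ with $c$ small. Conditioning on $\mathcal F_{k-1}$ and taking a union bound shows that, with probability at least $7/8$,

$$|\log h_i(y_k^i)-\log h_l(y_s^l)|\ge\varepsilon_k\qquad\text{for all } i,l \text{ and } s<k. \tag{5.10}$$

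Work on these events. Suppose that $i$ is trapped and that $W:=W_k^i=W_k\ge W_*$. Then

$$\ell_k^i=Wx^kv_i-L-k,\qquad \ell_s^l\le Wx^sv_l-L-s\quad(s\le k).$$

Put $\gamma_j=Wx^kc_j^i-L-k+R$. Once $L$ is fixed, we can take $W_*$ so large that, for all $k$ and all $W\ge W_*$:

- $\ell_k^i>0$ and $\gamma_m\ge0$;
- each sequence $Wx^sv_l-s$, $s\ge0$, is increasing;
- in case (a), $\ell_k^i-\gamma_1=Wx^k(v_i-c_1^i)-R\ge1$.

Consider a sample $(l,k-q)\in\mathcal K_k^i$. If $q>R$, then $\ell_{k-q}^l\le\gamma_m$ by the second property and (3.2). If $q\le R$, then $\ell_{k-q}^l>\gamma_j$ implies $x^{-q}v_l>c_j^i$. Hence fewer than $j$ of these levels exceed $\gamma_j$.

Apply Lemma 5.6 with $t=\ell_k^i$ and $T\le nk$. Take $\varepsilon=1$ in case (a) and $\varepsilon=\varepsilon_k$ in case (b). Since $(\ell_k^i-\gamma_j)^+\ge Wx^k(v_i-c_j^i)^+-R$, we get

$$\kappa_i\log\sigma_k^i\ge Wx^kv_i\,g_i(x,v)-C\log(k+2).$$

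By Condition 3.2, $\ell_{k+1}^i\ge\kappa_i\log|y_{k+1}^i|-C$. With (5.9) and $g_i\ge x$, this yields

$$\ell_{k+1}^i\ge Wx^{k+1}v_i-C_1\log(k+2),$$

where $C_1$ does not depend on $L$ or $W$. Choose $L$ so that $L+k+1\ge C_1\log(k+2)$ for all $k$. Then $W_{k+1}^i\ge W$. ∎

To prove Theorem 4.2, take $x$ and $v$ from Lemma 5.4, so that every node is trapped. Suppose first that $\max_i|y_0^i|$ is large enough to give $W_0\ge W_*$. On the event of Lemma 5.7, induction shows that the maximum $W_k$ is attained at time $k$ for every $k$. Hence

$$\max_i\ell_k^i\ge W_*x^k\min_iv_i-L-k .$$

Since $\ell_k^i\le\kappa_i\log^+|y_k^i|+C$, the network runs away.

For general $y_0$, condition on $\xi$ and $y_1=(y_1^i)$. Then $\theta$ is Gaussian with the deterministic inverse covariance $P_0^{-1}+\sum_l\varphi_0^l(\varphi_0^l)^T$. The later noise is unchanged, and the law is admissible for the system restarted at time 1. The threshold on the initial output of the restarted system is therefore deterministic. It is exceeded by $y_1$ with positive probability, and the first case applies. ∎

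### 5.3. Proof of Corollary 4.4

For part 1, take $v_i=1$ and $v_l=x^{-R}$ for $l\ne i$. Then $c_j^i\ge x^{-j}$, so $g_i<x$. By (3.2), $g_l=0$ for $l\ne i$.

For any $v$, a node $i$ with largest $v_i$ satisfies

$$g_i(x,v)\ge g_i(x,\mathbf 1)\ge\kappa_ib_1(1-1/x).$$

Taking $x=2$ gives part 2. In part 3, $c_j^i(x,\mathbf 1)=x^{-q_j}$ for all $i$. Thus $v=\mathbf 1$ minimizes $\max_ig_i(x,v)$, which gives (4.1). ∎

### 5.4. Proof of Theorem 4.5

Take $v_1=1$ and $v_l=x^{-m}$ for $l\ne1$. Then $c_j^1=x^{-j}$ and $g_1=x-x^{-m}P(x)\ge x$, so node 1 is trapped. Put $\Lambda=\log|y_0^1|$. Suppose that the second alternative in part 1 does not occur. If $\Lambda$ is large, then $\Lambda\ge W_*$ and

$$W_k^l\le\tfrac12\Lambda+(L+k)x^{m-k}\le\Lambda\le W_0^1\qquad\text{for all } l\ne1,\ k\ge0 .$$

On the event of Lemma 5.7, node 1 then holds the record at every time, so plant 1 runs away. This proves part 1.

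For part 2, put $e_k^l=(\theta-\mathbb E[\theta|\mathcal H_k^l])^T\varphi_k^l$, so that $y_{k+1}^l=e_k^l+w_{k+1}^l$. Use Lemma 5.5, Gaussian tail bounds, and Azuma's inequality for the entries of $M_k^l$. They give a constant $A$, independent of $\epsilon$ and $y_0$, such that with probability at least $3/4$, for all $l$ and $k$,

$$|w_k^l|\le A\log(k+2),\qquad |e_k^l|\le \frac{A\log(k+2)\,\|\varphi_k^l\|}{\lambda_{\min}(Q_k^l)^{1/2}},\qquad \|M_k^l\|\le \frac{c_0k}{2}+A .$$

Work on this event. Let $l\ne1$, and suppose that $|e_s^l|\le1$ for all $s<k$. Then $|y_k^l|\le1+A\log(k+2)$. By (5.1),

$$\lambda_{\min}(Q_k^l)\ge\epsilon^{-1}+c_0(k-1)/2-A .$$

For $\epsilon$ small enough, independently of $k$, these bounds give $|e_k^l|\le1$. By induction, $|y_k^l|\le1+A\log(k+2)$ for all $k$ and all $l\ne1$. When $|y_0^1|$ is large, this excludes the second alternative in part 1. Thus plant 1 runs away with probability at least $1/2$. ∎

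### 5.5. Proof of Theorem 4.6

*Part 1.* Let $\mathcal H_k$ be generated by $\xi$, all outputs up to time $k$, and all coefficients of degree less than $b$. Let $\varphi(y)$ list the monomials of degree $b$, and put

$$Q_k=I+\sum_{s<k}\sum_l\varphi(y_s^l)\varphi(y_s^l)^T,\qquad (\sigma_k^i)^2=1+\varphi(y_k^i)^TQ_k^{-1}\varphi(y_k^i).$$

As in Lemma 5.5, $y_{k+1}^i$ is Gaussian given $\mathcal H_k$, with covariance $(\sigma_k^i)^2I_d$. Let $\mu_k=\max_i\log\sigma_k^i$ and $S_k=\mu_0+\dots+\mu_k$.

Hadamard's inequality gives $\det Q_{k+1}\le e^{2n\mu_k}\det Q_k$. We also have $Q_{k+1}\le ne^{2\mu_k}Q_k$. By hypothesis, $\min\{1,n/m_b\}\le(\sqrt b-1)^2$. Therefore

$$\tfrac12\log\lambda_{\min}(Q_{k+1})\le(\sqrt b-1)^2S_k+(k+1)\log n .$$

Let $i$ attain $\mu_k$, and let $\eta$ be a unit eigenvector for $\lambda_{\min}(Q_{k+1})$. Both can be chosen $\mathcal H_k$-measurable. Then

$$\sigma_{k+1}^i\ge|\eta^T\varphi(y_{k+1}^i)|\,\lambda_{\min}(Q_{k+1})^{-1/2}.$$

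Given $\mathcal H_k$, the variable $\eta^T\varphi(y_{k+1}^i)$ is a polynomial in a standard Gaussian vector $Z$, with top-degree part $e^{b\mu_k}\eta^T\varphi(Z)$. Its Hermite expansion shows that its conditional $L_2$-norm is at least $e^{b\mu_k}$.

The Carbery–Wright inequality [2] states that $\mathbb P\{|p(Z)|\le\varepsilon\|p(Z)\|_{L_2}\}\le C_b\varepsilon^{1/b}$ for every nonzero polynomial $p$ of degree at most $b$. Apply it with $\varepsilon=c(k+1)^{-2b}$. With conditional probability at least $1/2$ given $\mathcal H_1$,

$$\mu_{k+1}\ge b\mu_k-(\sqrt b-1)^2S_k-C(k+1)\qquad\text{for all }k\ge1 .$$

In terms of $U_k=S_k-\sqrt b\,S_{k-1}$, this reads $U_{k+1}\ge\sqrt b\,U_k-C(k+1)$. The variable $U_1$ is $\mathcal H_1$-measurable and exceeds any given constant with positive probability. So, with positive probability, $\mu_k\ge U_k\ge b^{k/2}$ for all $k\ge1$. Since $(\sigma_k^i)^2\le1+C|y_k^i|^{2b}$, the network runs away.

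*Part 2.* Let $b_1\ge\dots\ge b_m$ be the degrees of the monomials, and let $\kappa_i=1$. Then $g_i(x,\mathbf 1)=b(1-1/x)<x$. Appendix A uses only $\delta_j\ge0$, so a profile exists.

Run (2.3) and (2.4) for each coordinate, and multiply the reference (2.5) by a unit vector $\omega_p^i$. Choose these vectors generically, so that for each degree every square matrix formed by evaluating all monomials of that degree at vectors $\omega_p^i$ with distinct indices is nonsingular.

Section 5.1 used the strict ordering of the exponents in two places. The first is (5.1), which now follows from the linear independence of the monomials. The second is the lower bound for $|\det V|$ in Lemma 5.2. By the vector form of (5.5), the rows of $V$ are $f(Y^{\gamma_l}(\omega_l+o(1)))^T$. Expand $\det V$ by Laplace's rule along the blocks of columns of equal degree. The $\gamma_l$ are distinct, so exactly one term has the top order $Y^{\sum_lb_l\gamma_l}$. Its coefficient tends to a product of nonzero minors. Hence Lemma 5.2 holds, and the rest of section 5.1 applies with changed constants. ∎

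## 6. Examples

**Example 1 (no plant alone, but any two together).** Let $f^i(y)=(|y|^3,y^2,|y|)^T$. Then $P(2)=-1$, so one plant is not stabilizable. On any strongly connected graph with $n\ge2$, the choice $v=\mathbf 1$ gives $c_1^i=c_2^i=x^{-1}$ and $c_3^i\ge x^{-2}$. Thus

$$x-g_i\ge\frac{x(x-1)(x-2)+1}{x^2}>0\qquad\text{for }x>1,$$

and the network is stabilizable. By Theorem 4.5, the certainty equivalence law still fails.

**Example 2 (identical plants with different roles).** Take identical pure powers with exponents $(3,\frac{11}4,\frac52)$. For two linked plants, $(q_1,q_2,q_3)=(1,1,2)$, and the left side of (4.1) equals $-1/8$ at $x=2$. The pair is not stabilizable.

On the undirected path with three nodes, $v=\mathbf 1$ fails in the same way at the end nodes. However, $v=(1,\sqrt x,1)$ gives $c_3^i/v_i=x^{-3/2}$ at every node, so $g_i\le3(1-x^{-3/2})$. The minimum of $x+3x^{-3/2}$ is $\frac53(\frac92)^{2/5}>3$. Hence the path is stabilizable. In this formation the middle plant runs half a step ahead of the others.

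**Example 3 (beyond the exponent 4).** Let $m=1$, $f^1(y)=y^2$, and $f^2(y)=y^{100}$, with the two nodes linked in both directions. Plant 2 is not stabilizable alone. By Corollary 4.4(1) and Theorem 4.1, both plants are regulated optimally in the limit.

## 7. Concluding remarks

The cooperative property of distributed adaptive filters extends to adaptive stabilization. For the scalar plants studied here, Condition 3.3 gives its exact range in the sense of Corollary 4.3. The condition depends on how quickly samples reach each node. For identical pure-power plants, the gain is available only if the other plants accept large excursions.

These results concern what feedback can achieve in principle. The transients of the proposed law can be very large, and its profile is computed from the whole graph. We have not proved necessity for a given network of pure powers with unequal $\kappa_i$. Other open problems are exponent lists that are not proportional, switching graphs, and the exact number of plants in Theorem 4.6.

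## Appendix A. Proof of Lemma 5.1

Let $\bar x=B+1$ and

$$\mathcal U=\{(x,v)\in[1,\bar x]\times(0,\infty)^n:\ g_i(x,v)<x\text{ for all } i\}.$$

This set is relatively open. It contains $(\bar x,\mathbf 1)$ because $g_i\le B$, and it contains $(1,\mathbf 1)$ because $g_i(1,\mathbf 1)=0$. By Condition 3.3, every fiber $\mathcal U_x=\{v:(x,v)\in\mathcal U\}$ is nonempty.

Each fiber is invariant under positive scaling. It is also closed under the componentwise maximum $v\vee v'$. Indeed, if $v_i\ge v_i'$, then $g_i(x,v\vee v')\le g_i(x,v)$, because each $c_j^i$ is nondecreasing in $v$. Thus $t\mapsto((1-t)v)\vee(tv')$, $0\le t\le1$, joins any two points of a fiber within that fiber.

If $\mathcal U$ were the disjoint union of two nonempty relatively open sets, each fiber would lie in one of them. Their projections would then disconnect $[1,\bar x]$. So $\mathcal U$ is connected. Being relatively open in a convex set, it is path connected.

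Take a path $(x(t),v(t))$, $0\le t\le1$, in $\mathcal U$ from $(\bar x,\mathbf 1)$ to $(1,\mathbf 1)$, and extend it by constants to all real $t$. By compactness, there is $\eta>0$ such that $g_i\le x-\eta$ along the path. For a large integer $K$, put $N=K+2R+1$ and

$$(x_p,v_p)=(x,v)\Big(\frac{p-R-1}{K}\Big),\qquad \pi_p^i=x_1\cdots x_{p-1}\,v_p^i ,$$

where $v_p^i$ is the $i$th component of $v_p$.

For $p\le R$ we have $\pi_{p+1}^i=\bar x\pi_p^i$, which gives (P1). As $K\to\infty$, uniform continuity gives, uniformly in $R<p<N$ and $1\le q\le R$,

$$\frac{\pi_{p-q}^l}{\pi_p^i}=\frac{x_p^{-q}v_p^l}{v_p^i}+o(1),\qquad \frac{\pi_{p+1}^i}{\pi_p^i}=x_p+o(1).$$

After division by $\pi_p^i$, the two sides of (P2) are $x_p+o(1)$ and $g_i(x_p,v_p)+o(1)$. So (P2) holds for large $K$.

All entries with $N-R\le p\le N$ are equal. Lower the entries $\pi_N^i$ slightly to obtain (P3). Then perturb the array slightly to make its entries distinct. The finitely many strict inequalities survive both changes. They are homogeneous, so multiplying the array by a large constant gives (P4). ∎

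## Appendix B. Proof of Lemma 5.6

We first prove an estimate for generalized Vandermonde determinants. Estimates of this type are known; see Khare and Tao [7]. For fixed $\beta_1>\dots>\beta_r$ and all $t_1>\dots>t_r$,

$$\det(e^{\beta_jt_l})_{l,j}\asymp\exp\Big(\sum_l\beta_lt_l\Big)\prod_{l<l'}\min\{1,t_l-t_{l'}\}. \tag{B.1}$$

The case $r=1$ is clear. For $r>1$, divide row $l$ by $e^{\beta_rt_l}$, which reduces the claim to $\beta_r=0$. Subtracting consecutive rows shows that the determinant equals

$$\beta_1\cdots\beta_{r-1}\int_{t_2}^{t_1}\!\!\cdots\!\int_{t_r}^{t_{r-1}}\det(e^{\beta_ju_l})_{l,j<r}\ du_{r-1}\cdots du_1 .$$

Apply the induction hypothesis to the integrand, and put $d_l=\min\{1,t_l-t_{l+1}\}$. For the upper bound, use $u_l-u_{l'}\le t_l-t_{l'+1}$ and $\int_{t_{l+1}}^{t_l}e^{\beta_lu}du\le Cd_le^{\beta_lt_l}$. For the lower bound, restrict $u_l$ to $[t_l-2d_l/3,\ t_l-d_l/3]$. On this region, for $l<l'$,

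$$u_l-u_{l'}\ge\tfrac13(d_l+\dots+d_{l'})\ge\tfrac13\min\{1,t_l-t_{l'+1}\}.$$

The factors $d_l$ account for the adjacent pairs in (B.1), and the other factors for the remaining pairs. This proves (B.1).

Now let $t_1>\dots>t_m$ be the $m$ largest elements of the set

$$\{\log h_s:\ h_s\ge1\}\cup\{-1,\dots,-m\}.$$

Then $-m\le t_j\le\gamma_j$ for all $j$. If $t\le t_m$, the sum in the lemma vanishes and there is nothing to prove. Assume that $t>t_m$.

Form the determinant with rows $\psi(h)^T,\psi(e^{t_1})^T,\dots,\psi(e^{t_{m-1}})^T$, and divide it by the cofactor of its first entry. The result is $\eta^T\psi(h)$ for a vector $\eta$ with $\eta_1=1$. It vanishes at $h=e^{t_1},\dots,e^{t_{m-1}}$. In the ratios given by (B.1), the factors $\min\{1,t_l-t_{l'}\}$ cancel. Hence

$$|\eta_j|\asymp\exp\Big(\sum_{l<j}\delta_lt_l\Big),\qquad |\eta^T\psi(e^t)|\ge c\,\varepsilon^{m-1}\exp\Big(\sum_{l=1}^m\delta_l\max\{t,t_l\}\Big).$$

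Let $\Gamma=\exp(\sum_l\delta_lt_l)$. The first estimate gives $|\eta_j|e^{b_j(t_m+m)}\le C\Gamma$. Since $t_m+m\ge0$, it follows that $\|\eta\|\le C\Gamma$. Every $h_s$ other than $e^{t_1},\dots,e^{t_{m-1}}$ is at most $e^{t_m+m}$, so $|\eta^T\psi(h_s)|\le C\Gamma$ for all $s$. Thus $\eta^TQ\eta\le C(T+1)\Gamma^2$. By the Cauchy–Schwarz inequality,

$$\psi(e^t)^TQ^{-1}\psi(e^t)\ge\frac{(\eta^T\psi(e^t))^2}{\eta^TQ\eta}\ge\frac{c\,\varepsilon^{2(m-1)}}{T+1}\exp\Big(2\sum_l\delta_l(t-t_l)^+\Big).$$

Since $t_l\le\gamma_l$, the lemma follows. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

[2] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

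[3] W. Chen, C. Wen, S. Hua, and C. Sun, *Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus*, IEEE Trans. Automat. Control, 59 (2014), pp. 91–106.

[4] D. Gan, S. Chen, and Y. Wang, *Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters*, arXiv:2610.39229, 2026.

[5] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 42 (1997), pp. 1488–1499.

[6] Y.-C. Ho and K.-C. Chu, *Team decision theory and information structures in optimal control problems, Part I*, IEEE Trans. Automat. Control, 17 (1972), pp. 15–22.

[7] A. Khare and T. Tao, *On the sign patterns of entrywise positivity preservers in fixed dimension*, Amer. J. Math., 143 (2021), pp. 1863–1929.

[8] B. Li and G. Shi, *Feedback capacity over networks*, arXiv:1701.03186, 2017.

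[9] C. Li and J. Lam, *Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm*, SIAM J. Control Optim., 51 (2013), pp. 1128–1151.

[10] C. Li, L.-L. Xie, and L. Guo, *A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems*, Commun. Inf. Syst., 6 (2006), pp. 273–298.

[11] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, Cambridge, 2012.

[12] Z. Liu, *Fundamental limits of adaptive stabilization with an unknown growth exponent*, arXiv:2609.02740, 2026.

[13] Z. Liu, *A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain*, arXiv:2610.26665, 2026.

[14] Z. Liu and C. Li, *Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast?*, arXiv:1810.08128, 2018.

[15] P. M. Wensing and J.-J. E. Slotine, *Cooperative adaptive control for cloud-based robotics*, arXiv:1709.07112, 2017.

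[16] L.-L. Xie and L. Guo, *Fundamental limitations of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 44 (1999), pp. 1777–1782.

[17] S. Xie and L. Guo, *Analysis of normalized least mean squares-based consensus adaptive filters under a general information condition*, SIAM J. Control Optim., 56 (2018), pp. 3404–3431.

[18] S. Xie, Y. Zhang, and L. Guo, *Convergence of a distributed least squares*, IEEE Trans. Automat. Control, 66 (2021), pp. 4952–4959.
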